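# Time–Memory Tradeoffs for (max,+) Dynamic Programming on Value Functions of Quadratic Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the value function of a quadratic integer program with a nonnegative constraint matrix has to be stored. The algorithms considered are (max,+) recursions, the usual model of pure dynamic programming. Suppose that the table has $N$ entries, there are up to $N$ columns, and $S$ values may be stored, where $\log^2N\le S\le N$. Up to factors polynomial in $N$, the optimal worst-case number of steps is $(N/S)^{(1-o(1))\log_2\log_2N}$ for convex diagonal objectives, and $(N/S)^{\Theta(\log(N/S))}$ for diagonal objectives of arbitrary sign. The memory thresholds for polynomial time are therefore $N^{1-\Theta(1/\log\log N)}$ and $N/2^{\Theta(\sqrt{\log N})}$. The first tradeoff also holds for low-rank objectives, if $N$ includes the ranges of their nonnegative integer factors. The lower bounds use no complexity hypothesis and hold for one row and one right-hand side. In particular, no (max,+) recursion solves the integer knapsack problem in pseudo-polynomial time with polynomial memory.

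## 1 Introduction

We study the memory needed to evaluate the value function

$$z(\beta)=\max\{f(x)\mid Gx\le\beta,\ x\in\mathbb Z^n_+\},\qquad \beta\in\mathbf B=\{\beta\in\mathbb Z^m\mid \mathbf 0\le\beta\le b\},\tag{1}$$

where $f$ is quadratic. Özaltın, Prokopyev and Schaefer [16] solve two-stage quadratic integer programs with stochastic right-hand sides by tabulating one such function for each stage. They identify the storage of these tables as the main obstacle, and suggest two remedies. One is to use generating functions. The other is to compute the table piece by piece within branch-and-bound, holding only part of it at a time. We determine the worst-case price of holding only part of the table when the values are computed by dynamic programming.

We treat three classes of objectives. The dynamic programming algorithms of [16] are designed for the first and the third.

**(C)** *Convex diagonal:* $f(x)=\sum_j(c_jx_j+q_jx_j^2)$ with $q\ge\mathbf 0$. This includes linear objectives.

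**(D)** *Diagonal:* the same form with no sign restriction on $q$.

**(R)** *Low-rank:* $f(x)=\sum_{i=1}^{\ell}(\chi_i^\top x)(\sigma_i^\top x)+c^\top x$, with fixed vectors $\chi_i\in\mathbb Z^n_+$.

The *coefficients* are the entries of $c$, $q$ and $\sigma_i$. The *table size* is $|\mathbf B|$ for (C) and (D). For (R) it is $|\mathbf B||R'|$, where, as in [16], $R'$ is the set of integer vectors $y$ with $0\le y_i\le\max\{\chi_i^\top x\mid Gx\le b,\ x\in\mathbb Z^n_+\}$ for all $i$.

All logarithms are to base 2. Three assumptions are in force throughout.

**A1** $G$ and $b$ are nonnegative and integral, and $G$ has no zero column.

**A2** The algorithm is a (max,+) recursion: a fixed sequence of additions and maximizations applied to coefficients and constants. The sequence may depend arbitrarily on $G$, $b$ and the $\chi_i$.

**A3** The table size is at most $N$, there are at most $n$ columns, and at most $S$ values are stored at a time. Here $N$ is sufficiently large, $4\le n\le N$, and $\log^2N\le S\le N$.

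Assumption **A1** makes the feasible set finite. Assumption **A2** is made precise in Section 3.1 and is relaxed in Section 4.4 to allow some pruning. It is a real restriction: we prove no lower bound for general algorithms.

Let $\lambda=N/S$ be the factor by which memory is reduced. We prove the following bounds on the worst-case number of steps needed to compute the single value $z(b)$.

| Class | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| (C), (R) | $N^{-2}\lambda^{\log\log n-5\log\log\log N}$ | $N^{O(1)}\lambda^{\log\log n}$ | 4.1, 5.1 |
| (D), with $n=N$ | $N^{-2}\lambda^{(\log\lambda)/13}$ | $N^{O(1)}\lambda^{O(\log\lambda)}$ | 4.2, 5.2 |

Thus, for $n=N$ and fixed $\varepsilon\in(0,1)$, memory $N^{1-\varepsilon}$ forces a superpolynomial number of steps. Concave terms raise the exponent of $N$ from order $\log\log N$ to order $\log N$. For class (R), the bound holds for a single product of positive linear functions, even though $\mathbf B$ then has at most $\log N$ elements.

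Section 2 discusses earlier work. Section 3 defines recursions and derives their basic properties. Section 4 contains the lower bounds, and Section 5 the matching algorithms. Section 6 lists what remains open.

## 2 Literature Review

### 2.1 Value Functions and Their Storage

Kong et al. [14] tabulate value functions of linear integer programs for use in two-stage problems, and [16] extends the approach to quadratic objectives. The Diagonal-$Q$ and Sparse-Fixing Algorithms of [16] take time polynomial in $n$ and the table size, and they store the whole table.

Lokshtanov and Nederlof [15] use algebraic transforms to solve the 0–1 knapsack problem in polynomial space. Their running time is pseudo-polynomial in the profits as well as the weights. Rohwedder and Węgrzycki [17] solve linear integer programs with $m$ rows and entries bounded by $\Delta$ in polynomial space and time $(m\Delta)^{O(m(\log m+\log\log\Delta))}$, up to a polynomial factor. They record as open whether knapsack problems can be solved in polynomial space and time polynomial in $n$ and $b$. Corollary 4.1 gives a negative answer for (max,+) recursions, and shows that a doubly logarithmic exponent is necessary in that model.

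Our upper bounds combine known ideas. These are the sparsity of vertices of integer hulls [9, 10], halving the support of a solution [17], the blockwise recursion of Barnes et al. [2], and splitting the columns by hashing, as in Bringmann [5]. The lower bounds are the main contribution.

### 2.2 Lower Bounds for Dynamic Programming

Jerrum and Snir [11], Jukna [12], and Kluk and Nederlof [13] bound the size of (max,+) recursions, also called tropical circuits, with no limit on memory. The arguments of Section 3.2 are local versions of standard ones from that literature. Shamir and Snir [18] bound the depth of monotone computations. Arvind et al. [1] prove lower bounds for monotone circuits of constant width. Dörfler and Rogovskyy [7] study the width of monotone algebraic branching programs, which cannot multiply two stored values. Our model allows the corresponding operation, and its memory may be superpolynomial in the input length.

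For directed connectivity, the threshold $N/2^{\Theta(\sqrt{\log N})}$ is attained in [2] and shown to be optimal for a class of graph automata by Edmonds et al. [8]. Our method is closest to that of Beame et al. [3], who obtain tradeoffs for resolution proofs by dividing time recursively into epochs. We borrow that idea. We then count the values stored at all levels of the division together, as linear equations on an optimal solution. This joint count gives the sharp leading constant for classes (C) and (R). We know of no earlier superpolynomial time–memory tradeoff for (max,+) recursions on knapsack problems.

## 3 Basic Properties of (max,+) Recursions

### 3.1 The Model

**Definition 3.1** *A recursion of length $T$ is a sequence of values $v_1,\dots,v_T$. Each $v_s$ is a coefficient, a constant in $\mathbb R\cup\{-\infty\}$, or the sum or maximum of two earlier values. The output is $v_T$. For $0\le\tau<T$, let $M_\tau$ be the set of steps $s\le\tau$ whose value is an operand of a step after $\tau$. For $\tau\ge T$, let $M_\tau=\{T\}$. The memory of the recursion is $\max_\tau|M_\tau|$.*

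Coefficients may be read repeatedly, and any value may be discarded and recomputed. Neither the input nor the sequence of instructions counts toward memory.

The Diagonal-$Q$ and Sparse-Enumeration Algorithms of [16] are recursions, once integer multiples are written as repeated sums. So is the Sparse-Fixing Algorithm on bounded coefficients, because its one test on table values only detects feasibility. The Exact-Superadditive Algorithm, which subtracts and calls a solver, is not.

### 3.2 Active Solutions and Derivation Trees

In the lower bounds we fix the quadratic coefficients and treat them as constants, so that each $v_s$ is a function of $c$. Let $w$ be a positive integer vector with entries at most $N$, and let $\gamma$ be a positive integer. Suppose that

$$F=\{x\text{ binary}\mid w^\top x=\gamma\}$$

is nonempty. For a set $U$ of columns, write $w(U)=\sum_{j\in U}w_j$ and let $\mathbf 1_U$ be its indicator vector.

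**Definition 3.2** *A recursion resolves $F$ at $c^0$ if $v_T(c^0)$ is finite and, for some $\delta>0$,*

$$v_T(c^0+\delta d)=v_T(c^0)+\delta\max_{x\in F}d^\top x\quad\text{for all integer } d \text{ with }\|d\|_\infty\le N.\tag{2}$$

**Lemma 3.1** *Suppose that every feasible $x$ has $\|x\|_1\le N$. Let $f_0$ be an integer-valued objective whose set of optimal solutions is $F$, and let $c^0$ be the linear part of $2N^2f_0$. Fix $\delta\in(0,1]$. A recursion that outputs $z(b)$ for all objectives $2N^2f_0(x)+\delta d^\top x$, with $d$ as in (2), resolves $F$ at $c^0$.*

*Proof:* Leaving $F$ reduces $2N^2f_0$ by at least $2N^2$, whereas $|\delta d^\top x|\le N^2$ on the feasible set. Hence the maximum is attained in $F$. ∎

For the rest of this section, fix a recursion that resolves $F$ at $c^0$. Distributing sums over maxima gives

$$v_s(c)=\max\{a+c^\top u\mid (u,a)\in P_s\},$$

where $P_s$ is a finite set and each $u$ is a nonnegative integer vector. Let $X_s$ be the set of vectors $u$ in the pairs that attain this maximum at $c^0$. Then:

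- $X_s=\{e_j\}$ if step $s$ reads $c_j$;
- $X_s=\{\mathbf 0\}$ for a finite constant, and $X_s=\emptyset$ for $-\infty$;
- $X_s=X_{s'}+X_{s''}$ if $v_s=v_{s'}+v_{s''}$;
- for a maximum, $X_s$ is the union of the sets of those operands that attain it at $c^0$.

**Proposition 3.1** *$X_T=F$.*

*Proof:* Let $u\in X_T$. By (2), $d^\top u\le\max_{x\in F}d^\top x$ for every admissible $d$. Taking $d=e_j$ shows that $u$ is binary, and taking $d=\pm w$ shows that $w^\top u=\gamma$.

Conversely, let $x\in F$, $d=2x-\mathbf 1$ and $c^1=c^0+\delta d$. For binary $x'$ we have $d^\top(x-x')=\|x-x'\|_1$. So $x$ is optimal over $F$ for $d$ and for each $d\pm e_j$, and (2) gives

$$v_T(c^1\pm\delta e_j)=v_T(c^1)\pm\delta x_j.$$

Let $(u,a)\in P_T$ attain $v_T(c^1)$. The left side is at least $v_T(c^1)\pm\delta u_j$, so $u=x$. Finally, $a+(c^0)^\top x=v_T(c^1)-\delta d^\top x=v_T(c^0)$, so $x\in X_T$. ∎

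Each $x\in F$ has a *derivation tree*. Its nodes are pairs $(s,U)$ with $U\ne\emptyset$ and $\mathbf 1_U\in X_s$, and its root is $(T,\operatorname{supp}x)$. At a maximum, pass $U$ to one operand that attains the maximum at $c^0$ and whose set contains $\mathbf 1_U$. At a sum, split $\mathbf 1_U$ between the sets of the two operands and omit an empty part.

Steps decrease strictly down the tree, and the sets of the children of a node partition its set. Every leaf has $|U|=1$. We fix one such tree for each $x\in F$.

For $X_s\neq\emptyset$, define

$$I_s=\bigcup_{u\in X_s}\operatorname{supp}u,\qquad \gamma_s=\min_{u\in X_s}w^\top u.$$

These do not depend on $x$. The next result says that a stored value can contribute to $x$ only if $x$ satisfies a linear equation attached to that value.

**Proposition 3.2** *If $(s,U)$ is a node in the tree of $x$, then $U=I_s\cap\operatorname{supp}x$ and $w(U)=\gamma_s$. Each step occurs in at most one node of the tree.*

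*Proof:* Let $u\in X_s$. Replacing $\mathbf 1_U$ by $u$ and following the path to the root shows that $x-\mathbf 1_U+u\in X_T=F$. This vector is binary, so $\operatorname{supp}u\cap\operatorname{supp}x\subseteq U$. It has weight $\gamma$, so $w^\top u=w(U)$. Since $U\subseteq I_s$, both equalities follow.

Two distinct nodes with the same step would have the same nonempty set. One would then be an ancestor of the other, which is impossible because steps decrease strictly. ∎

## 4 Lower Bounds on the Length of a Recursion

### 4.1 A Counting Bound

**Definition 4.1** *Let the columns be divided into $k$ classes of $L$ columns each. A transversal is a binary vector that selects one column from each class. The pair $(w,\gamma)$ is a $(k,L,t)$-system if:*

1. *for any $t$ distinct classes, the $L^t$ ways to select one column from each have different total weights;*
2. *at least $L^k/N$ transversals lie in $F$.*

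In this subsection $(w,\gamma)$ is such a system, with

$$k=2^{r+1}r^2t\tag{3}$$

for positive integers $r$ and $t$. The recursion resolves $F$ and has memory at most $S$.

Let $\eta=\lceil\log T\rceil$. Repeated bisection of $(0,2^\eta]$ produces $\eta+1$ nested intervals containing a given step $s^*$, and these have at most $\eta+2$ endpoints. Let $\mathcal M(s^*)$ be the union of the sets $M_\tau$ over these endpoints $\tau$. Then

$$|\mathcal M(s^*)|\le(\eta+2)S.$$

**Lemma 4.1** *For every transversal $x\in F$ there are a step $s^*\le T$, nodes $(s_1,U_1),\dots,(s_r,U_r)$ of the tree of $x$, and disjoint $t$-element sets $J_1,\dots,J_r\subseteq\operatorname{supp}x$ such that:*

1. *every $s_i$ lies in $\mathcal M(s^*)$;*
2. *each $J_\mu$ is contained in or disjoint from each $U_i$;*
3. *the $r\times r$ matrix $\Xi$, with $\Xi_{i\mu}=1$ if $J_\mu\subseteq U_i$ and $\Xi_{i\mu}=0$ otherwise, is nonsingular.*

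*Proof:* Call a node *large* if its set has at least $t$ columns. For $j\in\operatorname{supp}x$, let $\tau(j)$ be the step of the lowest large node containing $j$. At most $2t$ columns share a value of $\tau(j)$. Indeed, by Proposition 3.2 they belong to one node. Either that node is a leaf, or these columns lie in children that are not large.

Let $\mathcal A_\tau$ be the set of large nodes that have step at most $\tau$ and either are the root or have a parent with step greater than $\tau$. The steps of these nodes lie in $M_\tau$, and

$$\text{the sets of the nodes in }\mathcal A_\tau\text{ partition }\{j\mid\tau(j)\le\tau\}.\tag{4}$$

Suppose first that some $\mathcal A_\tau$ has at least $r$ nodes. We may take $1\le\tau\le T$. Set $s^*=\tau$, which is an endpoint of the interval $(\tau-1,\tau]$. Choose $r$ nodes of $\mathcal A_\tau$ and $t$ columns in each. Then $\Xi$ is the identity matrix.

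Now suppose that $|\mathcal A_\tau|<r$ for all $\tau$. Put $\theta=2r^2t$, so that $k=2^r\theta$. Start from $\Delta_0=(0,2^\eta]$ and write $E_i=\{j\mid\tau(j)\in\Delta_i\}$. Choose $\Delta_{i+1}$ to be a half of $\Delta_i$ with $|E_{i+1}|\ge|E_i|/2$. Then $|E_0|=k$ and $1\le|E_\eta|\le2t\le\theta$. Let $s^*$ be the only integer in $\Delta_\eta$. Since $E_\eta\neq\emptyset$, we have $s^*\le T$.

Set $i_1=0$, and let $i_{\mu+1}$ be the first index $i$ with $|E_i|\le|E_{i_\mu}|-\theta$. When this index exists, the one before it fails the inequality, so

$$|E_{i_{\mu+1}}|+\theta\ \ge\ \tfrac12\big(|E_{i_\mu}|+\theta\big).$$

By induction, $|E_{i_\mu}|\ge(2^{r-\mu+1}-1)\theta$. For $\mu<r$ this is at least $3\theta$, so $i_{\mu+1}$ does exist. For $\mu=r$ it is at least $\theta$. Therefore the disjoint sets

$$Y_\mu=E_{i_\mu}\setminus E_{i_{\mu+1}}\quad(\mu<r),\qquad Y_r=E_{i_r}$$

each have at least $\theta$ columns.

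Let $\mathcal A$ be the union of the sets $\mathcal A_\tau$ over the endpoints of $\Delta_{i_1},\dots,\Delta_{i_r}$. It contains the root and has at most $2r^2$ nodes, all with steps in $\mathcal M(s^*)$. Classify the columns of $\operatorname{supp}x$ by the lowest node of $\mathcal A$ that contains them. Columns of the same type belong to exactly the same nodes of $\mathcal A$. As $|Y_\mu|\ge2r^2t$, we can choose $J_\mu\subseteq Y_\mu$ consisting of $t$ columns of one type.

Form the containment matrix with rows indexed by $\mathcal A$ and columns indexed by $J_1,\dots,J_r$. By (4), the indicator of $E_{i_\mu}$ is a signed sum of indicators of sets of nodes in $\mathcal A$. The set $E_{i_\mu}$ contains $J_{\mu'}$ for $\mu'\ge\mu$ and is disjoint from it for $\mu'<\mu$. Hence the row space contains a triangular system of $r$ independent vectors. Any $r$ independent rows give the required nodes. ∎

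**Proposition 4.1** *Under the assumptions of this subsection,*

$$T\ \ge\ \frac1N\left(\frac{L^t}{2^rk^t(\eta+2)S}\right)^r.\tag{5}$$

*Proof:* For each transversal $x\in F$, record the following data from Lemma 4.1:

- the step $s^*$, in at most $T$ ways;
- the steps $s_1,\dots,s_r$, in at most $((\eta+2)S)^r$ ways;
- the classes met by each $J_\mu$, in at most $k^{tr}$ ways;
- the matrix $\Xi$, in at most $2^{r^2}$ ways;
- the set $V$ of columns that $x$ selects in the other classes, in at most $L^{k-tr}$ ways.

By Proposition 3.2,

$$\sum_{\mu=1}^r\Xi_{i\mu}\,w(J_\mu)=\gamma_{s_i}-w(I_{s_i}\cap V),\qquad i=1,\dots,r.$$

The record determines the right-hand sides. Since $\Xi$ is nonsingular, it determines each $w(J_\mu)$. By the first condition of Definition 4.1 it then determines each $J_\mu$, and so it determines $x$. The second condition now gives

$$L^k/N\le T\,\big((\eta+2)S\big)^r\,k^{tr}\,2^{r^2}L^{k-tr},$$

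which is (5). ∎

### 4.2 Linear and Product Objectives

We use the theorem of Bose and Chowla [4]: for every prime $p$ and integer $t\ge1$, there are $p$ integers in $[0,p^t-1]$ whose $t$-element subsets all have different sums. The case $t=1$ is trivial.

**Theorem 4.1** *For all $N$ and $n$ as in **A3**, there are one-row instances of each of the following kinds, with at most $n$ columns and table size at most $N$:*

1. *the objective is linear;*
2. *the objective is $(\chi^\top x)(\sigma^\top x)+c^\top x$ with fixed $\chi,\sigma>\mathbf 0$, and $|\mathbf B|\le\log N$.*

*For either instance and every $S$ as in **A3**, a recursion of memory at most $S$ that outputs $z(b)$ for all integer $c$ with $\|c\|_\infty\le4N^3$ has length*

$$T\ge N^{-2}\lambda^{\log\log n-5\log\log\log N}.$$

*Proof:* Write $\kappa=\log\log N$. The bound is trivial if $\log n<\kappa^5$, so assume otherwise.

*Parameters.* Set

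$$r=\lfloor\log\log n-4\log\kappa\rfloor,\qquad t=\lceil\log N/\log n\rceil,$$

and define $k$ by (3). Then

$$1\le r\le\kappa,\qquad t\le\frac{2\log N}{\log n}\le\frac{2\log N}{\kappa^5},\qquad k\le\frac{4\log N}{\kappa^2}.\tag{6}$$

Let $p_0=(N/(4k^32^k))^{1/t}$. Since $4k^32^k\le\sqrt N$, we have $4k\le n^{1/4}\le p_0\le n$. Choose a prime $p\in[p_0/2,p_0]$ and put $L=\lfloor p/k\rfloor$. Then $kL\le n$ and $L\ge p_0/(4k)$.

*Weights.* Give the $kL$ columns distinct labels $a_j$ from a Bose–Chowla set for $p$ and $t$. Put $D=kp^t\le N$. The label sum of a transversal lies in $[0,D)$, so some value $a^*$ is shared by at least $L^k/N$ transversals. Define

$$w_j=D(2^k+2^{i-1})+a_j\quad(j\text{ in class }i),\qquad \gamma=D\big((k+1)2^k-1\big)+a^*.$$

This is a $(k,L,t)$-system, with $w_j<2^{k+1}D$ and $k2^kD\le\gamma<(k+1)2^kD\le N$.

Every nonnegative integer solution of $w^\top x=\gamma$ is a transversal. To see this, note that $w_j\ge2^kD$ gives $\|x\|_1\le k$, so the labels contribute less than $D$. Let $\nu_i$ be the sum of the entries of $x$ in class $i$. Comparing quotients on division by $D$ gives

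$$\sum_{i=1}^k\nu_i2^{i-1}\equiv2^k-1\pmod{2^k}.$$

The left side therefore has at least $k$ ones in its binary expansion. A sum of at most $k$ powers of two has that many ones only if it has $k$ distinct terms. Thus every $\nu_i=1$.

*The linear instance.* Take $G=w^\top$, $b=\gamma$ and $f_0(x)=w^\top x$. The table size is $\gamma+1\le N$, and the optimal set is $F$.

*The product instance.* Take $G=\mathbf 1^\top$, $b=k$, $\chi=w$ and $\sigma^0=2\gamma\mathbf 1-kw>\mathbf 0$. Then $|\mathbf B|=k+1\le\log N$ and

$$|\mathbf B||R'|\le(k+1)\,k\,2^{k+1}D\le4k^32^kp^t\le N.$$

With $\nu=\mathbf 1^\top x$ and $y=w^\top x$, let

$$f_0(x)=(\chi^\top x)\big((\sigma^0)^\top x\big)=\frac{\gamma^2\nu^2-(ky-\gamma\nu)^2}{k}.$$

This is maximal exactly when $\nu=k$ and $y=\gamma$, that is, on $F$. We fix $\sigma=2N^2\sigma^0$.

*The estimate.* In both cases Lemma 3.1 applies with $\delta=1$, and the vectors $c$ it uses are integral with entries at most $4N^3$ in absolute value. So (5) holds. We may assume $\eta\le\log^2N$, since otherwise $T$ already exceeds the claimed bound. From $L^t\ge N/(4k^32^k(4k)^t)$ we obtain

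$$\log T\ge r\big(\log\lambda-k-O(t\kappa)\big)-\log N.$$

By (6), $r(k+O(t\kappa))=o(\log N)$. Hence $T\ge N^{-2}\lambda^r$, and $r\ge\log\log n-5\log\kappa$. ∎

**Remark 4.1** The quadratic matrix of the product instance has positive entries, so its value function is superadditive [16]. This value function has at most $\log N$ entries. The memory is consumed by the range of $\chi^\top x$, which is the extra dimension that the Sparse-Fixing Algorithm adds to its table.

**Corollary 4.1** *There is a sequence of integer knapsack constraints $w^\top x\le b$, with $b\to\infty$ and encoding length $b^{o(1)}$, for which the following holds. Recursions that compute the optimal value for all linear objectives, with memory polynomial in the encoding length, have length at least $b^{(1-o(1))\log\log b}$.*

*Proof:* Apply Theorem 4.1 with $n=\lfloor N^{1/\kappa}\rfloor$. Then $N>b\ge p^t=N^{1-o(1)}$ and $\log\log n=(1-o(1))\kappa$. The encoding length is $O(n\log N)=N^{o(1)}$, so we may take $\lambda=N^{1-o(1)}$. ∎

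### 4.3 Concave Diagonal Objectives

In Theorem 4.1 the weights force optimal solutions to be binary. This costs a factor $2^k$ in the table size and limits $k$ to $O(\log N)$. A concave penalty has the same effect without enlarging the table.

**Theorem 4.2** *For all $N$ and $S$ as in **A3**, there is a one-row instance of class (D) with fixed $q<\mathbf 0$, at most $N$ columns and $|\mathbf B|\le N$ for which the following holds. A recursion of memory at most $S$ that outputs $z(b)$ for all integer $c$ with $\|c\|_\infty\le4N^3$ has length*

$$T\ge N^{-2}\lambda^{(\log\lambda)/13}.$$

*Proof:* The claim is trivial for $\lambda<64$. Otherwise set

$$r=\lfloor(\log\lambda)/6\rfloor,\qquad t=1,\qquad k=2^{r+1}r^2,\qquad L=\lfloor(N-1)/k\rfloor\ge N/(2k).$$

Give the columns of each class the weights $1,\dots,L$. Let $\gamma\le kL<N$ be a most frequent weight of a transversal. This is a $(k,L,1)$-system.

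Take $G=w^\top$, $b=\gamma$ and

$$f_0(x)=w^\top x-\sum_jx_j(x_j-1).$$

On the feasible set $f_0\le\gamma$, with equality exactly on $F$. Lemma 3.1 applies with $\delta=1$ and $q_j=-2N^2$, so (5) holds. As before, we may assume $\eta\le\log^2N$. With $\kappa=\log\log N$,

$$\log T\ge r\big(\log\lambda-3r-O(\kappa)\big)-\log N\ge\frac{\log^2\lambda}{12}-O(\kappa\log\lambda)-\log N.$$

The error term is at most $(\log^2\lambda)/156+O(\kappa^2)$. Hence $\log T\ge(\log^2\lambda)/13-2\log N$. ∎

### 4.4 Pruning with a Tolerance

The proofs use only objectives near $c^0$, which lets them cover a form of branch-and-bound. Consider an algorithm that computes its output by the steps of Definition 3.1, and may also branch on tests $g(c)<-\alpha$. Here $\alpha>0$ is a fixed tolerance, and $g$ ranges over a countable family of continuous functions. For example, $g$ may be a relaxation bound minus the incumbent value, or the difference of two table entries in a dominance test. The tests are the only way in which the instructions depend on $c$, and we charge neither time nor memory for them.

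**Proposition 4.2** *Fix an instance constructed in Theorem 4.1 or 4.2 and such a family of functions. For all but countably many $\alpha$ the following holds. If the algorithm has memory at most $S$, and terminates with $z(b)$ for all $c$ in a neighborhood of $c^0$, then its number of steps at $c^0$ satisfies the bound of that theorem.*

*Proof:* Exclude the countably many values $\alpha=-g(c^0)$. The finitely many tests made at $c^0$ then have the same outcomes throughout a neighborhood of $c^0$. On that neighborhood the algorithm executes one fixed recursion. By Lemma 3.1 with small $\delta$, this recursion resolves $F$, which is all that the proofs require. ∎

## 5 Evaluating the Value Function with Limited Memory

### 5.1 A Block-Convolution Algorithm

For functions $\phi',\phi'':\mathbf B\to\mathbb R\cup\{-\infty\}$, define the associative operation

$$(\phi'*\phi'')(\beta)=\max\{\phi'(\beta')+\phi''(\beta-\beta')\mid\beta'\in\mathbf B,\ \beta'\le\beta\}.$$

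Number the points of $\mathbf B$ by the linear map $\iota(\beta)=\sum_i\beta_i\prod_{i'<i}(b_{i'}+1)$. Put $Z=\lfloor S/(8\log N)\rfloor\ge1$, and let *block* $a$ consist of the points with $aZ\le\iota(\beta)<(a+1)Z$. There are $P=O(\lambda\log N)$ blocks.

The following algorithm computes block $a$ of $\phi_1*\dots*\phi_{2^r}$.

**Algorithm 1.** *The Block-Convolution Algorithm.*

**Step 0:** If $r=0$, compute the block directly and return. Otherwise let $\phi'$ and $\phi''$ be the convolutions of the two halves of the list. Set $l(\beta)\leftarrow-\infty$ on block $a$, and set $a'\leftarrow0$.

**Step 1:** Compute block $a'$ of $\phi'$ recursively.

**Step 2:** For each block $a''\in\{a-a'-1,\ a-a'\}$ that exists:

(2a) Compute block $a''$ of $\phi''$ recursively.

(2b) For all $\beta'$ in block $a'$ and $\beta''$ in block $a''$ whose sum $\beta$ is in block $a$, set $l(\beta)\leftarrow\max\{l(\beta),\phi'(\beta')+\phi''(\beta'')\}$.

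(2c) Discard block $a''$ of $\phi''$.

**Step 3:** Discard block $a'$ of $\phi'$. If $a'=P-1$, return $l$. Otherwise increase $a'$ by one and go to Step 1.

**Proposition 5.1** *Suppose that $r\le3\log N$, and that any block of any $\phi_i$ can be computed in $N^{O(1)}$ steps while storing at most $3Z+3$ values, including the results. Then Algorithm 1 is correct, takes $N^{O(1)}(3P)^r$ steps, and stores at most $7S/8$ values.*

*Proof:* If $\beta$ is in block $a$ and $\beta'\le\beta$ is in block $a'$, then linearity of $\iota$ places $\beta-\beta'$ in block $a-a'-1$ or $a-a'$. This proves correctness.

Each call makes at most $3P$ recursive calls and $O(N^2)$ other steps. Each level keeps at most two blocks during a recursive call. The storage is therefore at most $(2r+3)Z+3\le7Z\log N\le 7S/8$. ∎

The remaining memory is enough to keep a running maximum over the blocks, together with a constant number of other values.

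### 5.2 Convex Diagonal and Low-Rank Objectives

Let $z^=(\beta)=\max\{f(x)\mid Gx=\beta,\ x\in\mathbb Z^n_+\}$, so that $z(b)=\max_{\beta\in\mathbf B}z^=(\beta)$. The next lemma is a standard argument [9, 10].

**Lemma 5.1** *If $f$ is convex and $z^=(\beta)$ is finite, then it is attained by some $x$ with $\prod_j(x_j+1)\le|\mathbf B|$.*

*Proof:* By convexity, some optimal $x$ is a vertex of the convex hull of the feasible points. Suppose that two distinct integer vectors $x',x''$ between $\mathbf 0$ and $x$ have $Gx'=Gx''$. Then $x\pm(x'-x'')$ are both feasible, a contradiction. So $G$ maps these $\prod_j(x_j+1)$ vectors injectively into $\mathbf B$. ∎

**Theorem 5.1** *Under **A1** and **A3**, every instance of class (C) or (R) has a recursion of memory at most $S$ and length $N^{O(1)}\lambda^{\log\log n}$ that outputs $z(b)$ for all coefficients allowed in the class.*

*Proof:* Consider class (C). Let $t=\lceil\log N/\log n\rceil$, $r=\lceil\log\log n\rceil$ and

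$$\mathcal V=\Big\{x\in\mathbb Z^n_+\ \Big|\ |\operatorname{supp}x|\le t,\ \prod_j(x_j+1)\le N\Big\}.$$

There are at most $(n+1)^t\le N^4$ possible supports. The number of finite sequences of integers greater than one with product at most $N$ is at most $N^2$. This follows by induction on $N$, because $1+\sum_{a\ge2}(N/a)^2\le N^2$ for $N\ge2$. Hence $|\mathcal V|\le N^6$.

Define $\phi(\beta)=\max\{f(x)\mid x\in\mathcal V,\ Gx=\beta\}$. For $x\in\mathcal V$, the value $f(x)$ is a sum of at most $2N^2$ coefficients, counted with repetition. Enumerating $\mathcal V$ therefore computes any block of $\phi$ as Proposition 5.1 requires.

We claim that $z^=$ is the convolution of $2^r$ copies of $\phi$. Since $q\ge\mathbf 0$, we have $f(x)+f(x')\le f(x+x')$ for $x,x'\ge\mathbf 0$, so the convolution is at most $z^=$. Conversely, the solution in Lemma 5.1 has at most $\log N\le2^rt$ nonzero entries. It is a sum of $2^r$ members of $\mathcal V$ with disjoint supports, and $f$ is additive on such a sum. This proves the claim.

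Applying Algorithm 1 to each block in turn gives $z(b)$ in

$$N^{O(1)}\big(O(\lambda\log N)\big)^r=N^{O(1)}\lambda^{\log\log n}$$

steps.

For class (R), we fix the factors as in [16]. Append the rows $\chi_i^\top$ to $G$ and replace $\mathbf B$ by $\mathbf B\times R'$. For each $y\in R'$, apply the construction to the linear objective $(c+\sum_iy_i\sigma_i)^\top x$. Its values on $\mathcal V$ are again sums of $N^{O(1)}$ coefficients, and it equals $f(x)$ whenever $\chi_i^\top x=y_i$ for all $i$. From the run for $y$, keep only the entries with index $(\beta,y)$. Their maximum over all $\beta$ and $y$ is $z(b)$. ∎

### 5.3 Diagonal Objectives of Arbitrary Sign

Without convexity, optimal solutions need not be sparse. We instead split the columns into groups so that, apart from one column, each group uses a small part of every resource.

We use the following result of Carter and Wegman [6]. Let $p\in(n,2n]$ be prime. Among the maps $j\mapsto((aj+a')\bmod p)\bmod2^r$, with $0<a<p$ and $0\le a'<p$, two distinct indices in $\{1,\dots,n\}$ have the same image for at most a fraction $2^{-r}$.

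**Theorem 5.2** *Under **A1** and **A3**, every instance of class (D) has a recursion of memory at most $S$ and length $N^{O(1)}\lambda^{O(\log\lambda)}$ that outputs $z(b)$ for all $c$ and $q$.*

*Proof:* Delete the rows with $b_i=0$ and the variables they force to zero. If no row remains, then $z(b)=0$. Otherwise $1\le m\le\log N$. Put

$$\rho=\lceil2N/Z\rceil,\qquad r=\lceil2\log(m\rho)\rceil\le3\log N,\qquad \mathbf B'=\{\beta\in\mathbf B\mid\beta\le b/\rho\}.$$

If every $b_i<\rho$, then $|\mathbf B'|=1$. Otherwise some $i$ has $\lfloor b_i/\rho\rfloor+1\le2b_i/\rho$, and $|\mathbf B'|\le2N/\rho$. In both cases $|\mathbf B'|\le Z$.

For a set $C$ of columns, call a nonnegative integer vector $x$ supported on $C$ *light* if $x=\mathbf 0$ or $G(x-x_je_j)\in\mathbf B'$ for some $j\in C$. Let $\phi_C(\beta)$ be the maximum of $f$ over light vectors with $Gx=\beta$.

To compute a block of $\phi_C$, try each $j\in C$. Tabulate $z^=$ on $\mathbf B'$ for the columns of $C\setminus\{j\}$, adding one column at a time and keeping two tables. Then combine the result with each value of $x_j$ to update the block. This takes $N^{O(1)}$ steps and stores at most $3Z+3$ values.

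Each Carter–Wegman map partitions the columns into $2^r$ groups, some possibly empty. Apply Algorithm 1 to their functions $\phi_C$, and take the maximum over all blocks and all maps. The groups are disjoint and $f$ is separable, so the result is at most $z(b)$.

For the reverse inequality, let $x$ be optimal and put $u_j=x_j\sum_iG_{ij}/b_i$. Then $\sum_ju_j\le m$. By averaging, for some map the sum of $u_ju_{j'}$ over ordered pairs of distinct columns in a common group is at most $m^22^{-r}\le\rho^{-2}$. Take a nonempty group $C$, with total $W=\sum_{j\in C}u_j$ and largest term $u_{j^*}$. Then

$$(W-u_{j^*})^2\le W^2-Wu_{j^*}\le W^2-\sum_{j\in C}u_j^2\le\rho^{-2}.$$

The columns of $C\setminus\{j^*\}$ therefore use at most $b_i/\rho$ of each row $i$. So the restriction of $x$ to every group is light, and the result is at least $f(x)$.

There are fewer than $4N^2$ maps, and both $r$ and $\log(3P)$ are $O(\log\lambda+\log\log N)$. The logarithm of the length is thus $O(\log N+\log^2\lambda)$. ∎

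### 5.4 Memory Thresholds

**Corollary 5.1** *Let $n=N$, and let $S=S(N)$ be as in **A3**. All instances of a class that satisfy **A1** and **A3** have recursions of memory at most $S$ and length $N^{O(1)}$ if and only if*

1. *$\log(N/S)=O(\log N/\log\log N)$, for classes (C) and (R);*
2. *$\log(N/S)=O(\sqrt{\log N})$, for class (D).*

*Proof:* Combine Theorem 4.1 with Theorem 5.1, and Theorem 4.2 with Theorem 5.2. ∎

**Remark 5.1** Both bounds for class (D) also hold for the linear 0–1 knapsack problem. For the lower bound, use $f_0(x)=w^\top x$ on binary vectors in Theorem 4.2. For the upper bound, restrict each $x_j$ to $\{0,1\}$ in Theorem 5.2.

**Remark 5.2** The tradeoffs carry over to the two-stage reformulation of [16]. Suppose that both stage value functions $z_1,z_2$ satisfy **A1** and **A3**, that the scenarios $\omega\in\Omega$ are equally likely, and that $\mathbf 0\le b^1\le h(\omega)\le b$. After scaling by $|\Omega|$, the problem is

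$$\max_{\beta\in\mathbf B,\ \beta\le b^1}\ \sum_{\omega\in\Omega}\big[z_1(\beta)+z_2(h(\omega)-\beta)\big].$$

Evaluating every term afresh multiplies the length by $O(N|\Omega|)$ and needs two more stored values. The lower bounds already apply with one scenario and $b^1=\mathbf 0$.

## 6 Concluding Remarks

Within (max,+) dynamic programming, the storage used by the Diagonal-$Q$ and Sparse-Fixing Algorithms of [16] can be reduced in the worst case only by a factor $N^{o(1)}$ if the running time is to stay polynomial in $N$. Corollary 5.1 identifies that factor up to a constant in its exponent. The possible saving is much smaller when concave diagonal terms are allowed.

Some restriction on the algorithms is necessary. The linear instances of Theorem 4.1 are already hard for objectives with polynomially bounded profits and binary optimal solutions. On those inputs, the algebraic method of [15] runs in polynomial space and time $N^{O(1)}$. This separates the two remedies proposed in [16]: on these inputs, generating functions can save memory that no rescheduling of additions and maximizations can save.

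Two questions remain open. The first is the leading constant in the exponent for class (D). The second is whether a comparable lower bound holds for large profits when an algorithm may subtract stored values or branch on exact ties. Our arguments do not cover either operation.
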